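\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\adj}{\mathrm{adj}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\re}{\mathrm{Re}\,}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf Stable Inverted Spins in Geometric PID Attitude Control on \SO\\ Without the Angular Velocity Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The geometric PID controller of Goodarzi, Lee, and Lee integrates the angular velocity error along with the attitude error, and it leaves the gyroscopic cross term uncancelled. It is shown that the angular velocity integral cannot be replaced by retuning. Without it, for every body with three distinct principal moments or with oblate symmetry, and for all symmetric positive-definite gain matrices, an open set of initial conditions and constant disturbances leads to a permanent spin at an attitude error of $180^\circ$. With no disturbance, a finite sequence of setpoints produces such a spin from rest. For exact cancellation of the cross term and gains proportional to the inertia, the region of almost global stability is determined up to one boundary surface, and arbitrarily small inertia errors destroy this stability. The results assume the standard unweighted attitude error vector and no saturation.
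\end{abstract}

\section{INTRODUCTION}

Attitude controllers for quadrotors and spacecraft use integral terms to reject unknown constant moments. When they are designed on the special orthogonal group $\SO$, the usual goal is almost global asymptotic stability, since continuous feedback cannot stabilize an attitude globally~\cite{BhaBer}.

Goodarzi, Lee, and Lee~\cite{GooLee} attain this goal with a controller that has two unusual features: the angular velocity error is included in the integral term, and the cross term $\Omega\times J\Omega$ of Euler's equation is not cancelled. They introduce the first feature for the Lyapunov analysis, and interpret it as an increase of the proportional gain. Indeed, for a fixed command their controller has the same linearization as a conventional PID controller, which integrates the attitude error only. The extra term also has a cost, as it converts a gyro bias into a steady pointing error. It is therefore natural to ask whether it is only a device of the proof. Can a conventional PID controller, suitably tuned, do as well?

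The existing results do not decide this. The designs in~\cite{SanFos,ZhaSar} also feed the angular velocity to the integrator. The intrinsic PID controller of~\cite{MaiBer} uses a covariant derivative, so its integrator contains products of its own state with the angular velocity. The closest negative result is due to Zhao, Zhu, and Guo~\cite{ZhaZhu}. They construct a particular manipulator on $\R^n$ for which every triple of scalar PID gains leaves some solution unregulated, and they leave matrix gains open. On $\SO$, unregulated solutions always exist, and the question is whether they fill a set of positive measure.

This paper shows that they do. The obstruction is a uniform rotation during which the attitude error stays at $180^\circ$, so that a conventional integrator receives no signal. Motions of this type are known as an unstable invariant set of the complementary filter~\cite{MahHam}. In a PID loop they can be stable, in a manner reminiscent of false lock in a phase-locked loop~\cite{Gar}.

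The contributions concern the error vector of~\cite{GooLee}, without saturation, and they are as follows: (i) if the cross term is not cancelled and the largest principal moment is simple, then no symmetric positive-definite gain matrices make the conventional controller almost globally stabilizing; (ii) this failure can be produced from rest by setpoint changes alone; (iii) if the cross term is cancelled exactly and the gains are $k_RJ,k_\Omega J,k_IJ$, then within the range of linear stability, almost global stability is lost across the surface $k_Rk_\Omega+k_I=2k_\Omega^3$, and any positive weight on the angular velocity integral restores it; and (iv) without that integral, arbitrarily small errors in the cancellation make the failure return for all of these gains. Thus the two features of~\cite{GooLee} are linked: its cross term can be left alone because the angular velocity is integrated.

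\section{ATTITUDE DYNAMICS MODEL}

Let $R\in\SO$ be the attitude of a rigid body, $\Omega\in\R^3$ its angular velocity in the body-fixed frame, and $J$ its inertia matrix. Under a control moment $M$ and a constant disturbance $\Delta_R$,
\begin{align}
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R,
\end{align}
where $\hat xy=x\times y$, and $\vee$ denotes the inverse of the hat map. For a fixed command $R_d\in\SO$, let
\begin{align*}
\Psi=\tfrac12\tr[I-R_d^TR],\qquad e_R=\tfrac12(R_d^TR-R^TR_d)^\vee.
\end{align*}
Then $\dot\Psi=e_R\cdot\Omega$, and $\Psi$ takes its maximum value $2$ at errors of $180^\circ$. For such a command, the controller of~\cite{GooLee} is
\begin{align}
M=-k_Re_R-k_\Omega\Omega-k_I\int_0^t(\Omega+c_2e_R)\,dt'.\label{eqn:GLL}
\end{align}
By \cite[Proposition 2]{GooLee}, it is almost globally stabilizing for any $J$ and positive gains, provided that $c_2>0$ is below a bound that is independent of $\Delta_R$. We use this only for comparison.

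We study the \textit{conventional PID controller}
\begin{align}
M=-K_Re_R-K_\Omega\Omega-K_I\int_0^te_R\,dt'+\Omega\times\bar J\Omega.\label{eqn:PID}
\end{align}
Throughout, $K_R,K_\Omega,K_I\in\R^{3\times3}$ are symmetric and positive-definite. The choice $\bar J=0$ means no cancellation, and $\bar J=J$ means exact cancellation. With $G=J-\bar J$ and $z=K_I\int_0^te_R\,dt'-\Delta_R$, the closed loop is
\begin{gather}
\dot R=R\hat\Omega,\qquad \dot z=K_Ie_R,\label{eqn:CL1}\\
J\dot\Omega=-\Omega\times G\Omega-K_\Omega\Omega-K_Re_R-z.\label{eqn:CL2}
\end{gather}
It is \textit{almost globally asymptotically stable} if the equilibrium $(R,\Omega,z)=(R_d,0,0)$ is asymptotically stable and attracts all of $\SO\times\R^6$ except a set of measure zero. Since $z(0)=-\Delta_R$, an initial state specifies an attitude, an angular velocity, and a disturbance.

\section{PID CONTROL WITHOUT CANCELLATION}

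\subsection{Inverted Spins}

For any $\Omega_*\neq0$ and any unit vector $n$ normal to $\Omega_*$, let
\begin{gather*}
R(t)=R_d\exp(\pi\hat n)\exp(t\hat\Omega_*),\qquad\Omega=\Omega_*,\\
z=z_*=-K_\Omega\Omega_*-\Omega_*\times G\Omega_*.
\end{gather*}
Here $R_d^TR(t)$ is the half-turn about the moving axis
\begin{align}
q_*(t)=\exp(-\tfrac t2\hat\Omega_*)\,n.\label{eqn:qs}
\end{align}
Hence $e_R\equiv0$, and this is a solution of (\ref{eqn:CL1})-(\ref{eqn:CL2}). We call it an \textit{inverted spin}.

To describe nearby motions, represent $R_d^TR$ by a unit quaternion $(y,q)\in\Sph^3$ with scalar part $y$, so that $e_R=2yq$ and $\Psi=2-2y^2$. Define
\begin{gather*}
w=z+K_\Omega\Omega+\Omega\times G\Omega,\qquad x=(y,\dot y,w)\in\R^5,\\
C(\Omega)=\frac{\partial(\Omega\times G\Omega)}{\partial\Omega},\qquad D(\Omega)=K_\Omega+C(\Omega).
\end{gather*}

\begin{prop}{(Motion Near an Inverted Spin)}\label{prop:spin}
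The following hold for any $\bar J$.
\begin{itemize}
\item[(i)] Let $\xi=-J^{-1}(w+2yK_Rq)$. Every solution satisfies $\dot\Omega=\xi$ and
\begin{align}
\begin{split}
\ddot y&=-\tfrac14\|\Omega\|^2y-\tfrac12\,q\cdot\xi,\\
\dot w&=D(\Omega)\xi+2yK_Iq.
\end{split}\label{eqn:lin}
\end{align}
These equations are linear in $x$.
\item[(ii)] Call the inverted spin \textit{stable} if the linear periodic system obtained from (\ref{eqn:lin}) by setting $\Omega=\Omega_*$ and $q=q_*(t)$ is exponentially stable. Then the orbit of the spin has an open neighborhood from which $\Psi\to2$ and $\Omega$ converges to a nonzero constant, both exponentially.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{sec:pfSpin}.
\end{proof}

\subsection{Stable Spins for All Gains}

We now state the main result.

\begin{prop}{(No Tuning Is Almost Global)}\label{prop:main}
Let $\bar J=0$, and suppose that the principal moments satisfy
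\begin{align}
J_1\leq J_2<J_3.\label{eqn:J}
\end{align}
Then, for all symmetric positive-definite $K_R,K_\Omega,K_I$, there are stable inverted spins with arbitrarily large $\|\Omega_*\|$. In particular, the closed loop is not almost globally asymptotically stable.
\end{prop}
\begin{proof}
See Appendix \ref{sec:pfMain}.
\end{proof}

Condition (\ref{eqn:J}) holds for every body with three distinct principal moments, and for every oblate symmetric body, such as the usual model of a quadrotor. The gains need not commute with $J$ or with each other. Some condition on $J$ is needed, because the conclusion is false for spherical bodies by Proposition \ref{prop:exact} below. Prolate symmetric bodies, $J_1<J_2=J_3$, are not decided here.

The construction has the following interpretation. As for a top, a fast spin converts the proportional moment into a slow precession. The integrator moves the spin axis through the matrix $D(\Omega_*)^{-1}$, to which the cross term gives an antisymmetric part, and this part can damp the precession. We tilt the spin axis away from an axis of least inertia by an angle of order $\|\Omega_*\|^{-1/2}$, chosen so that this damping dominates however small $K_I$ is.

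\subsection{Capture by Setpoint Changes}

The spins of Proposition \ref{prop:main} are fast, so $z_*$ is large. This does not mean that a large disturbance is required.

\begin{prop}{(Capture from Rest)}\label{prop:reach}
Suppose that a stable inverted spin exists, and let $\Omega(0)=z(0)=0$. There is a finite sequence of setpoints $R_d$ and switching times, with the last setpoint held forever, for which $\Psi\to2$ and $\Omega$ converges to a nonzero constant.
\end{prop}
\begin{proof}
See Appendix \ref{sec:pfReach}.
\end{proof}

For $\Delta_R=0$, the initial state is a body at rest with an empty integrator. In contrast, under (\ref{eqn:GLL}) with small $c_2$, the Lyapunov function of~\cite{GooLee} gives $\Omega\to0$ after any finite sequence of setpoints.

\section{PID CONTROL WITH CANCELLATION}

\subsection{Exact Cancellation}

Suppose that the cross term is cancelled and the gains are scaled by the inertia:
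\begin{align}
\bar J=J,\qquad (K_R,K_\Omega,K_I)=(k_RJ,\,k_\Omega J,\,k_IJ),\label{eqn:CT}
\end{align}
for positive constants $k_R,k_\Omega,k_I$. This includes a spherical body with scalar gains, for which the cross term vanishes.

\begin{prop}{(Gain Region for Exact Cancellation)}\label{prop:exact}
Under (\ref{eqn:CT}), the desired equilibrium is asymptotically stable if and only if $k_I<k_Rk_\Omega$. Suppose that this holds.
\begin{itemize}
\item[(i)] If $k_Rk_\Omega+k_I<2k_\Omega^3$, the closed loop is almost globally asymptotically stable.
\item[(ii)] If $k_Rk_\Omega+k_I>2k_\Omega^3$, it is not, and every inverted spin with $\|\Omega_*\|\geq2\sqrt{k_R}$ is stable.
\item[(iii)] If the term $-k_VJ\int_0^t\Omega\,dt'$ is added to (\ref{eqn:PID}) and included in $z$, with any $k_V>0$, the closed loop is almost globally asymptotically stable, with no further condition.
\end{itemize}
\end{prop}
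\begin{proof}
See Appendix \ref{sec:pfExact}.
\end{proof}

The case of equality between (i) and (ii) is not treated.

\subsection{Inexact Cancellation}

The stability in (i) has no margin with respect to the inertia.

\begin{prop}{(Small Inertia Errors)}\label{prop:inexact}
Suppose that $K_R$, $J=\diag[J_1,J_2,J_3]$, and $G=\diag[g_1,g_2,g_3]$ are diagonal in a common frame, where
\begin{align}
g_1<g_2<g_3,\qquad (g_2-g_1)(g_3-g_1)<J_2J_3.\label{eqn:g}
\end{align}
Then, for all $K_\Omega,K_I$, there are stable inverted spins.
\end{prop}
\begin{proof}
See Appendix \ref{sec:pfMain}.
\end{proof}

After numbering the axes, (\ref{eqn:g}) holds whenever the three errors in the principal moments are small and distinct. Therefore a controller designed by (\ref{eqn:CT}) for a nominal inertia fails to be almost globally stabilizing for bodies arbitrarily close to the nominal one.

\section{NUMERICAL EXAMPLE}

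The values below follow from the formulas in the appendix. The quadrotor of~\cite{GooLee} has $J=\diag[0.43,0.43,1.02]\times10^{-2}\,\mathrm{kgm^2}$, and it is controlled by (\ref{eqn:GLL}) with $k_R=0.65$, $k_\Omega=0.11$, $k_I=0.06$, $c_2=0.8$. The conventional controller with the same linearization has $\bar J=0$ and
\begin{align*}
K_R=0.71I,\qquad K_\Omega=0.11I,\qquad K_I=0.048I.
\end{align*}
Under it, the inverted spin $\Omega_*=[r,0,\beta\sqrt r]^T$ is stable for any fixed $\beta>0$ and all sufficiently large $r$. The proof does not give a numerical threshold for $r$.

For exact cancellation the speeds are explicit. Take $k_R=25$, $k_\Omega=2$, $k_I=10$. Each axis of the linearized system has the Hurwitz polynomial $s^3+2s^2+25s+10$. Nevertheless, every inverted spin at $10\,\mathrm{rad/s}$ is stable, with the characteristic polynomial
\begin{align*}
(s+2)(s^4+4s^3+29s^2+40s+80).
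\end{align*}
Raising $k_\Omega$ to $4$ gives almost global stability, as $110<128$. If this controller is designed for $\bar J=I$ and applied to $J=I+\varepsilon\,\diag[1,2,3]$, that property is lost for every $\varepsilon>0$.

\appendix

\subsection{Proof of Proposition \ref{prop:spin}}\label{sec:pfSpin}

The quaternion kinematics are $\dot y=-\frac12q\cdot\Omega$ and $\dot q=\frac12(y\Omega+q\times\Omega)$, and (\ref{eqn:CL2}) reads $\dot\Omega=\xi$. Differentiating $\dot y$ and $w$ gives (\ref{eqn:lin}).

Part (ii) is an instance of the stability of a family of periodic solutions~\cite{HalSto}, and we give a direct proof. The compact sets $\mathcal K_\delta=\{\|x\|\leq\delta,\ \|\Omega-\Omega_*\|\leq\delta\}\subset\Sph^3\times\R^6$ decrease to the orbit of the spin as $\delta\to0$. Choose $T$ such that the transition matrix of the periodic system over any interval of length $T$ has norm at most $\frac14$. By continuous dependence and the linearity of (\ref{eqn:lin}) and $\xi$ in $x$, there are $\delta\in(0,\|\Omega_*\|)$ and $c\geq1$ such that every solution starting in $\mathcal K_\delta$ satisfies
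\begin{gather*}
\|x(T)\|\leq\tfrac12\|x(0)\|,\\
\|x(t)\|+\|\Omega(t)-\Omega(0)\|\leq c\|x(0)\|\quad(0\leq t\leq T).
\end{gather*}
The open set $\{\|\Omega-\Omega_*\|+2c\|x\|<\delta\}$ is therefore mapped into itself after time $T$. By iteration, $x\to0$ exponentially, and $\Omega$ converges exponentially to a limit within $\delta$ of $\Omega_*$.

\subsection{Proof of Propositions \ref{prop:main} and \ref{prop:inexact}}\label{sec:pfMain}
\setcounter{paragraph}{0}

We first reduce the stability of fast spins to three conditions on a $2\times2$ transfer function. Then we select the spin axis such that they hold.

\paragraph{Notation}
Use a frame with basis $e_1,e_2,e_3$ in which $J$ and $G$ are diagonal, so that $g_j=J_j$ for Proposition \ref{prop:main}. Write $K_R=[p_{jk}]$, $K_\Omega=[d_{jk}]$, $K_I=[\kappa_{jk}]$, and
\begin{gather*}
a_1=g_3-g_2>0,\quad a_2=g_1-g_3<0,\\
a_3=g_2-g_1\geq0,\quad b=-a_2a_3.
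\end{gather*}
In both propositions, $0\leq b<J_2J_3$. If $b=0$, then $G=J$ and $J_1=J_2$, and we rotate the frame about $e_3$ to obtain $d_{13}=0$. In every case, a further half-turn about $e_3$, if necessary, gives
\begin{align}
\kappa_{23}\leq0.\label{eqn:k23}
\end{align}
The Jacobian of the cross term is
\begin{align*}
C(\Omega)=\diag[a_1,a_2,a_3]\begin{bmatrix}0&\Omega_3&\Omega_2\\\Omega_3&0&\Omega_1\\\Omega_2&\Omega_1&0\end{bmatrix}.
\end{align*}

Consider the spins
\begin{align}
\Omega_*=[r,\ \alpha\sqrt r,\ \beta_r\sqrt r]^T,\qquad\beta_r\to\beta,\label{eqn:Ws}
\end{align}
where $\alpha$ and $\beta_r$ are chosen later. Limits refer to $r\to\infty$, and $c$ denotes positive constants independent of $r$ and $s$. Let $\omega=\|\Omega_*\|$, so $\omega/r\to1$. Let the columns of $U\in\R^{3\times2}$ complete $\Omega_*/\omega$ to a right-handed orthonormal basis, with $U\to[e_2,e_3]$. From $U^T\Omega_*=0$,
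\begin{align}
\sqrt r\,U^Te_1\to-\gamma,\qquad\gamma=[\alpha,\beta]^T.\label{eqn:Ue1}
\end{align}
With $C=C(\Omega_*)$ and $D=D(\Omega_*)$, define
\begin{gather*}
P(s)=\det(sJ+D),\\
F(s)=U^T(sJ+D)^{-1}(sK_R+K_I)U.
\end{gather*}

We have $D/\omega\to C(e_1)$, and $\det(J+\zeta C(e_1))=J_1(J_2J_3+b\zeta^2)$ is nonzero for $|\zeta|\leq1$. Hence $F$ is uniformly bounded on $|s|\geq\omega$. If $s/\omega\to-\im$, it converges to the lower right block of $(J+\im C(e_1))^{-1}K_R$. For $v=[1,-\im]^T/\sqrt2$, this gives $v^*F(s)v\to h$, where
\begin{align*}
h=\frac{(J_3+a_3)(p_{22}-\im p_{23})+(J_2-a_2)(p_{33}+\im p_{23})}{2(J_2J_3-b)}.
\end{align*}
In Proposition \ref{prop:main} we have $J_3+a_3=J_2-a_2$, and in Proposition \ref{prop:inexact} we have $p_{23}=0$. In both cases $h$ is real and positive. By conjugation, $v^TF(s)\bar v\to h$ if $s/\omega\to\im$.

\paragraph{A Stability Test}
We claim that the spin (\ref{eqn:Ws}) is stable for all large $r$ under the following conditions.
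\begin{itemize}
\item[(C1)] $P$ is Hurwitz for large $r$.
\item[(C2)] $\|F(s)\|\leq c(1+\sqrt r|s|)$ for $\re s\geq0$, $|s|\leq\omega$.
\item[(C3)] Whenever $\re s\geq0$ and $2\omega s\to\lambda\in\mathbb C$, $F(s)$ converges to a matrix $N=N(\lambda)$ for which
\begin{align}
\lambda^2+(N_{12}-N_{21})\lambda+h^2+h\,\tr N+\det N\neq0.\label{eqn:char}
\end{align}
\end{itemize}

The proof uses Hill's Fourier expansion of Floquet solutions~\cite{YakSta}. By a shift of time, (\ref{eqn:qs}) becomes
\begin{align*}
q_*(t)=\tfrac1{\sqrt2}U(ve^{-\im\omega t/2}+\bar ve^{\im\omega t/2}).
\end{align*}
After the factor $e^{\im\omega t/2}$ is removed from $(y,\dot y)$, the linear system has period $2\pi/\omega$. Suppose that it is not exponentially stable along a sequence $r\to\infty$. By Floquet's theorem it has a nonzero solution
\begin{align*}
y=\sum_{k\in\mathbb Z}y_ke^{(s_k+\im\omega/2)t},\qquad\xi=\sum_{k\in\mathbb Z}\xi_ke^{s_kt},
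\end{align*}
with rapidly decaying coefficients, where $s_k=s+\im k\omega$, $\re s\geq0$, and $|\mathrm{Im}\,s|\leq\omega/2$. Let $\eta_k=vy_k+\bar vy_{k-1}$. Substituting $w=-J\xi-2yK_Rq_*$ into the second equation of (\ref{eqn:lin}),
\begin{align*}
(s_kJ+D)\xi_k=-\sqrt2\,(s_kK_R+K_I)U\eta_k.
\end{align*}
By (C1), the $y_k$ are not all zero, and we normalize $\max_k|y_k|=1$. As $(s_k+\im\omega/2)^2+\omega^2/4=s_ks_{k+1}$, the first equation of (\ref{eqn:lin}) gives
\begin{align}
2s_ks_{k+1}y_k=v^*F(s_k)\eta_k+v^TF(s_{k+1})\eta_{k+1}.\label{eqn:Hill}
\end{align}

By (C2) and the bound on $|s|\geq\omega$, the right side is $O(r^{3/2})$ uniformly in $k$. Also, $|s_k|\geq\omega/2$ for $k\neq0$. Thus $y_k=O(r^{-1/2})$ uniformly for $k\notin\{0,-1\}$, and $|y_k|=1$ for $k=0$ or $k=-1$. For that index, (\ref{eqn:Hill}) yields $s=O(\sqrt r)$. Hence $s_{\pm1}/\omega\to\pm\im$, and $F(s_{\pm1})$ is bounded. The same equation now yields $\omega|s|\leq c(1+\sqrt r|s|)$, so $\omega s$ is bounded.

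Pass to a subsequence on which $2\omega s\to\lambda$ and $y_0,y_{-1}$ converge, and use the same symbols for their limits. Then $\eta_0\neq0$, and (\ref{eqn:Hill}) for $k=0,-1$ becomes
\begin{align*}
\im\lambda y_0=v^*N\eta_0+hy_0,\quad-\im\lambda y_{-1}=v^TN\eta_0+hy_{-1}.
\end{align*}
Multiply these by $v$ and $\bar v$, respectively, and add. Since $vv^*+\bar vv^T=I$, and $Sv=\im v$ for $S=\bigl[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr]$, we obtain $(hI+N-\lambda S)\eta_0=0$. The determinant of this matrix is the left side of (\ref{eqn:char}). This contradiction proves the claim.

\paragraph{Expansion of the Transfer Function}
Let $L=sJ+K_\Omega$. For $3\times3$ matrices,
\begin{align}
P=\det L+\tr[C\,\adj L]+\tr[L\,\adj C]+\det C,\label{eqn:P}
\end{align}
and direct computation gives, at $\Omega=\Omega_*$,
\begin{align*}
\det C&=-2a_1b\,\Omega_1\Omega_2\Omega_3,\\
\adj C&=(\Omega\Omega^T-2\,\diag[\Omega_1^2,\Omega_2^2,\Omega_3^2])\\
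&\qquad\times\diag[-b,a_1a_3,a_1a_2].
\end{align*}
As $C$ has zero diagonal, the coefficient of $s^2$ in $P$ is $\tau\det J$, where $\tau=\tr[J^{-1}K_\Omega]>0$. In each case below, $P$ has a root $-\rho<0$ with $\lim\rho\in[0,\tau)$, and its coefficient of $s$ tends to $+\infty$. Then
\begin{align*}
P=(\det J)(s+\rho)P_2,\qquad P_2=s^2+(\tau-\rho)s+m,
\end{align*}
where $m\det J$ differs from that coefficient by $O(1)$. This proves (C1). For $\re s\geq0$, one root of $P_2$ is at distance at least $(m+|s|^2)^{1/2}$ from $s$, and the other is at distance at least $(\tau-\rho)/2$. So, in this half-plane and for large $r$,
\begin{align}
\begin{split}
|P_2(s)|&\geq c(\sqrt m+|s|),\\
|P_2(s)|&\geq m/2\quad\text{if }|s|\leq\sqrt m/2.
\end{split}\label{eqn:P2}
\end{align}

The matrix $\adj(L+C)$ is the sum of $\adj L$, $\adj C$, and a term bilinear in $L$ and $C$. Using $U^T\Omega_*=0$, we find
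\begin{align}
PF=\bigl(2br^2U^Te_1e_1^T+Y(s)\bigr)(sK_R+K_I)U,\label{eqn:PF}
\end{align}
where $\|Y(s)\|\leq cr(1+|s|)$ for $|s|\leq\omega$. If $s\to0$, then $Y(s)/r$ converges to
\begin{align*}
Y_0=\begin{bmatrix}a_2d_{13}&-2a_1a_3\alpha^2&-a_2d_{11}\\a_3d_{12}&-a_3d_{11}&-2a_1a_2\beta^2\end{bmatrix}.
\end{align*}
The entries containing $\alpha,\beta$ come from $\adj C$, and the others come from the bilinear term. Let $Z=Y_0K_I[e_2,e_3]$. If $\kappa_{12}=\kappa_{13}=0$, or if the first column of $Y_0$ vanishes, then by (\ref{eqn:k23}),
\begin{align}
Z_{12}-Z_{21}&=d_{11}(a_3\kappa_{22}-a_2\kappa_{33})\nonumber\\
&\quad-2a_1\kappa_{23}(a_3\alpha^2-a_2\beta^2)>0.\label{eqn:Z}
\end{align}

\paragraph{The Oblate Case, $b=0$}
Let $a=a_1=-a_2$, and take $\alpha=0$ and $\beta_r=\beta$. Since $a_3=d_{13}=0$, (\ref{eqn:P}) reduces to $P=\det L+r\ell(s)$, where
\begin{align*}
\ell(s)=a^2\beta^2(J_3s+d_{33})+ad_{23}(J_1s+d_{11}).
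\end{align*}
The first two columns of $Y_0$ vanish, so (\ref{eqn:Z}) holds, $\det Z=0$, and $\tr Z=ad_{11}\kappa_{23}+2a^2\beta^2\kappa_{33}$.

Fix $\beta$ so large that $\tr Z>0$, $\ell$ has positive slope, and the root of $\ell$ lies in $(-\tau,0)$. This is possible because $0<d_{33}/J_3<\tau$. For diagonal gains, any $\beta>0$ will do. As $P/r\to\ell$, the polynomial $P$ has a real root $-\rho$ converging to the root of $\ell$, and $m/r$ has a positive limit. This gives (C1).

For $\re s\geq0$ we have $|s+\rho|\geq c(1+|s|)$, so (\ref{eqn:PF}) gives $\|F\|\leq cr(1+|s|)/|P_2|$ when $|s|\leq\omega$. By (\ref{eqn:P2}), this is $O(1+|s|)$ for $|s|\leq\sqrt m/2$, and $O(r)=O(\sqrt r|s|)$ otherwise. This is (C2). Finally, $N=Z/\ell(0)$ is real and independent of $\lambda$. The left side of (\ref{eqn:char}) is a quadratic with positive coefficients, which proves (C3).

\paragraph{The Asymmetric Case, $b>0$}
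By (\ref{eqn:P}), the coefficient of $s$ in $P$ is $J_1br^2+O(r)$, and if $s\to0$,
\begin{align*}
P(s)=br^2\bigl(d_{11}-2a_1\alpha\beta_r+o(1)\bigr),
\end{align*}
uniformly for bounded $\beta_r$. Choose $\gamma$ on the hyperbola
\begin{align}
2a_1\alpha\beta=d_{11}.\label{eqn:hyp}
\end{align}
For any prescribed positive $\rho=\rho(r)\to0$, the intermediate value theorem gives $\beta_r\to\beta$ such that $P(-\rho)=0$. Then (C1) holds, $m/r^2$ has a positive limit, and
\begin{align}
P(s)=J_1br^2(s+\rho)(1+o(1))\quad\text{if }s\to0.\label{eqn:Ps}
\end{align}
Let $\kappa=[\kappa_{12},\kappa_{13}]^T$, and let $\epsilon>0$ be a constant chosen below. We select $\rho$, and compute $N$ from (\ref{eqn:Ue1}), (\ref{eqn:PF}), and (\ref{eqn:Ps}).

If $\kappa\neq0$, take $\rho=1/(\epsilon\sqrt r)$. Then
\begin{align*}
N=\epsilon N_0,\qquad N_0=-2\gamma\kappa^T/J_1.
\end{align*}
The hyperbola (\ref{eqn:hyp}) is symmetric about the origin and is not contained in a line. So $\gamma$ can be chosen on it with $\beta\kappa_{12}-\alpha\kappa_{13}>0$.

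If $\kappa=0$, take $\rho=1/(2\epsilon r)$ and any $\gamma$ satisfying (\ref{eqn:hyp}). Now $e_1^TK_IU=\kappa_{11}e_1^TU$, and
\begin{align*}
N=\frac{\epsilon N_0}{1+\epsilon\lambda},\qquad N_0=\frac2{J_1b}\bigl(2b\kappa_{11}\gamma\gamma^T+Z\bigr).
\end{align*}

In both cases $N_0$ is real and independent of $\epsilon$, and $\sigma=(N_0)_{12}-(N_0)_{21}$ is positive, by the choice of $\gamma$ or by (\ref{eqn:Z}). Write $N=\phi N_0$, so that $|\phi|\leq\epsilon$ for $\re\lambda\geq0$. Suppose that (\ref{eqn:char}) fails at such a $\lambda$, that is,
\begin{align*}
\lambda^2+h^2+\phi\,(\sigma\lambda+h\,\tr N_0)+\phi^2\det N_0=0.
\end{align*}
Then $\lambda$ is bounded as $\epsilon\to0$, so $\phi=\epsilon+O(\epsilon^2)$ and $\lambda=\pm\im h+O(\epsilon)$. Substituting these back gives $\re\lambda=-\epsilon\sigma/2+O(\epsilon^2)$, a contradiction for small $\epsilon$. We fix such an $\epsilon$, and (C3) holds.

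It remains to check (C2). In both cases, $\|e_1^TK_IU\|\leq c\sqrt r\rho$ and $1\leq cr\rho$. For $\re s\geq0$ and $|s|\leq\omega$, we have $|s+\rho|\geq\max\{|s|,\rho\}$, and (\ref{eqn:PF}) gives
\begin{align*}
\|PF\|&\leq c\bigl(r^{3/2}|s|+r^2\rho+r(1+|s|)^2\bigr)\leq cr^2|s+\rho|.
\end{align*}
Thus $\|F\|\leq cr^2/|P_2|$. By (\ref{eqn:P2}), this is $O(1)$ for $|s|\leq\sqrt m/2$, and $O(r)=O(|s|)$ otherwise.

The spins (\ref{eqn:Ws}) are therefore stable for large $r$ in every case, and Proposition \ref{prop:spin} excludes almost global stability.

\subsection{Proof of Proposition \ref{prop:reach}}\label{sec:pfReach}

We first use a continuously varying setpoint, and then sample it. Let $\varphi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. For $0\leq t\leq T$, let $\Omega^\circ=\varphi(t/T)\Omega_*$, let $R^\circ$ be the corresponding attitude starting at $R(0)$, and put
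\begin{align*}
f=-J\dot\Omega^\circ-K_\Omega\Omega^\circ-\Omega^\circ\times G\Omega^\circ.
\end{align*}
Solve $K_R\dot u+K_Iu=\dot f$ with $u(0)=0$. Since $-K_R^{-1}K_I$ is Hurwitz and $\dot f=O(1/T)$, we have $u=O(1/T)$ uniformly. With $z^\circ=K_I\int_0^tu\,dt'$, integration gives $K_Ru+z^\circ=f$. In particular, $z^\circ(T)=z_*+O(1/T)$.

For large $T$, let $E(t)$ be the rotation about $u(t)$ by the angle $\arcsin\|u(t)\|$. The setpoint $R_d=R^\circ E^T$ is continuous and gives $e_R=u$ along $R^\circ$. So $(R^\circ,\Omega^\circ,z^\circ)$ solves (\ref{eqn:CL1})-(\ref{eqn:CL2}) with this setpoint. From time $T$ onward, hold $R_d=R^\circ(T)\exp(\pi\hat n)$. At that time, $(R_d^TR,\Omega,z)$ is within $O(1/T)$ of $(\exp(\pi\hat n),\Omega_*,z_*)$. Fix $T$ so large that it lies in the open set of Proposition \ref{prop:spin}.

The vector field is smooth in the state and in $R_d$, and it contains no derivative of $R_d$. By Gronwall's inequality, the state at time $T$ remains in that open set when $R_d$ is replaced on $[0,T)$ by a sufficiently close piecewise constant function.

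\subsection{Proof of Proposition \ref{prop:exact}}\label{sec:pfExact}
\setcounter{paragraph}{0}

After replacing $z$ by $J^{-1}z$, we may assume $J=I$ and $G=0$. With $k_0=k_Rk_\Omega-k_I$,
\begin{align*}
\dot\Omega=-w-k_Re_R,\qquad\dot w=-k_\Omega w-k_0e_R.
\end{align*}
We use the following standard fact. For a smooth flow, the initial states whose solutions converge to an equilibrium having an eigenvalue with positive real part form a set of measure zero. It follows from the center-stable manifold theorem \cite[Theorem III.7]{Shu} and a countable cover of those equilibria.

\paragraph{Lyapunov Function}
If $k_0<0$, the polynomial $s^3+k_\Omega s^2+k_Rs+k_I$ of the desired equilibrium has a root with positive real part. If $k_0=0$, the set $w=0$ is invariant and $k_\Omega\Psi+\|z\|^2/(2k_I)$ is conserved on it. Neither case is asymptotically stable.

For $k_0>0$, we use a function of Lur'e--Postnikov type, as in the theory of pendulum-like systems~\cite{LeoRei}:
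\begin{align*}
\mathcal V=k_\Omega\Psi+\frac{\|z\|^2}{2k_I}+\frac{\|w\|^2}{2k_0},\qquad\dot{\mathcal V}=-\frac{k_\Omega}{k_0}\|w\|^2.
\end{align*}
It is proper and positive-definite, and $w\equiv0$ implies $e_R\equiv0$. By LaSalle's principle, the desired equilibrium is asymptotically stable, and every solution that does not converge to it satisfies $x\to0$. Since $\mathcal V$ converges, such a solution also satisfies $\|\Omega\|\to2\nu$ for some $\nu\geq0$.

\paragraph{Nonzero Limiting Speed}
Near an inverted spin, let $u_1=\Omega/\|\Omega\|$, let $u_2$ be the normalized component of $q$ normal to $u_1$, and let $u_3=u_1\times u_2$. This frame and the six variables $\|\Omega\|$, $y$, $\dot y$, $w_j=w\cdot u_j$ form smooth coordinates. The equations are invariant under a common rotation of $q,\Omega,z$, so the six variables obey an autonomous system. The spins of speed $2\nu>0$ correspond to a single equilibrium of it.

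Along a spin, $\dot u_2=-\nu u_3$ and $\dot u_3=\nu u_2$. The linearization consists of $\frac{d}{dt}\|\Omega\|=-w_1$ and
\begin{gather*}
\ddot y=(k_R-\nu^2)y+\tfrac12w_2,\qquad\dot w_1=-k_\Omega w_1,\\
\dot w_2=-k_\Omega w_2-\nu w_3-2k_0y,\quad\dot w_3=-k_\Omega w_3+\nu w_2.
\end{gather*}
The displayed equations are also the periodic system of Proposition \ref{prop:spin}, written in the rotating frame. Their characteristic polynomial is $(s+k_\Omega)\chi(s)$, where
\begin{align*}
\chi=(s^2+\nu^2-k_R)\bigl((s+k_\Omega)^2+\nu^2\bigr)+k_0(s+k_\Omega).
\end{align*}
Write $\chi=s^4+\chi_1s^3+\chi_2s^2+\chi_3s+\chi_4$. Its third Hurwitz determinant is independent of $\nu$:
\begin{align*}
\chi_1\chi_2\chi_3-\chi_3^2-\chi_1^2\chi_4=k_0(k_Rk_\Omega+k_I-2k_\Omega^3).
\end{align*}
If this is positive and $\nu^2\geq k_R$, then all $\chi_j$ are positive, and $\chi$ is Hurwitz by the Li\'enard--Chipart criterion. This proves (ii).

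If it is negative, then $\chi$ has a root with positive real part for every $\nu$, as otherwise it would be a limit of Hurwitz polynomials. Apply the standard fact to the reduced system, and pull back the resulting null set by the flow at integer times. It follows that the solutions with $\nu>0$ start in a set of measure zero.

\paragraph{Zero Limiting Speed}
Let $x\to0$ and $\Omega\to0$. Put $w_\parallel=q\cdot w$, $w_\perp=w-w_\parallel q$, and $X=(y,\dot y,w_\parallel,w_\perp)$. As $\dot q\to0$ and $\|q\|\to1$, we have $\dot X=AX+o(\|X\|)$, where the constant matrix $A$ represents
\begin{gather*}
\ddot y=k_Ry+\tfrac12w_\parallel,\qquad\dot w_\parallel=-k_\Omega w_\parallel-2k_0y,\\
\dot w_\perp=-k_\Omega w_\perp.
\end{gather*}
Its characteristic polynomial is $(s+k_\Omega)^3(s^3+k_\Omega s^2-k_Rs-k_I)$, which has no root on the imaginary axis. Hence there is a quadratic form $\mathcal W(X)$ with $\dot{\mathcal W}\leq-\|X\|^2$ for large $t$. Since $\mathcal W\to0$, we obtain
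\begin{align*}
\int_t^\infty\|X\|^2dt'\leq\mathcal W\leq c\|X(t)\|^2.
\end{align*}
The integral therefore decays exponentially. So does $\|\Omega(t)\|\leq c\int_t^\infty\|X\|\,dt'$, and the solution converges to a single equilibrium with $y=0$. The linearization there, restricted to rotations about $q$, has the above cubic as its characteristic polynomial, and this cubic has a positive root. These solutions also start in a set of measure zero, which proves (i).

\paragraph{Adding the Angular Velocity Integral}
In (iii), both $\dot z$ and $\dot w$ gain the term $k_V\Omega$. Let
\begin{align*}
\mathcal V'=\mathcal V+k_V\Bigl(\frac1{k_I}+\frac1{k_0}\Bigr)\Bigl(\frac12\|\Omega\|^2+k_R\Psi\Bigr).
\end{align*}
The last factor has derivative $-\Omega\cdot w$, and $z=w-k_\Omega\Omega$. Thus
\begin{align*}
\dot{\mathcal V}'=-\frac{k_\Omega}{k_0}\|w\|^2-\frac{k_Vk_\Omega}{k_I}\|\Omega\|^2.
\end{align*}
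The desired equilibrium is asymptotically stable, and every solution not converging to it satisfies $x\to0$ and $\Omega\to0$. Repeat the preceding paragraph with $\Omega-(q\cdot\Omega)q$ appended to $X$. The characteristic polynomial becomes
\begin{align*}
(s^2+k_\Omega s+k_V)^3\bigl(s^3+k_\Omega s^2+(k_V-k_R)s-k_I\bigr).
\end{align*}
It again has no root on the imaginary axis, and the cubic has a positive root. This proves (iii).

\end{document}
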